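\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\nbf}{\mathbf{n}}
\newcommand{\ibf}{\mathbf{i}}
\newcommand{\jbf}{\mathbf{j}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\nh}{\widehat{\mathbf{n}}}
\newcommand{\In}{\mathcal{I}_{\mathbf{n}}}
\newcommand{\On}{\mathcal{O}_{\mathbf{n}}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Quantile prediction at the corner of a spatial sample:\\ the critical moment for $L_1$ consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

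\begin{document}
\maketitle

\begin{abstract}
We study the $L_1$ error of the kernel conditional quantile estimator of a stationary random field on $\mathbb{Z}^N$, evaluated at the covariate of a given site. We work under polynomial mixing with exponent $\beta>3N$ and standard conditions on the kernels, bandwidth, densities and sampling region. A finite mean of the response guarantees consistency if and only if an independence number, attached to the site and the region, stays bounded. It is bounded at the centre of a rectangle and in the middle of a facet, but not at a corner when $N\geq2$. At the corner of a cube, for the bandwidths of Dabo-Niang and Thiam, the critical moment is $1+(N-1)/\beta$. Any higher moment gives consistency. For each lower order $r>1$, we construct a field with smooth marginal density and finite $r$th moment whose error diverges along a subsequence, with the largest possible polynomial exponent.
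\end{abstract}

\section{Introduction}
Consider a covariate $X$ in $\mathbb{R}^d$, with density $g$, and a real response $Y$ with conditional distribution function $F(\cdot|x)$. Given $0<p<1$, the conditional quantile $\mu_p(x)$ is the root of $F(\cdot|x)=p$. When copies of $(X,Y)$ are observed on a region of $\mathbb{Z}^N$, one computes a kernel estimate $\mu_{p,\nbf}$ and predicts the response at a site $\jbf$ by $\mu_{p,\nbf}(X_\jbf)$. We ask how heavy the tails of $Y$ may be if this predictor is to converge in $L_1$.

For independent data, the answer comes from the method of Stone \cite{stone}, carried over to kernels by Devroye and Wagner \cite{dw}. A finite mean is enough, and all observed sites are interchangeable. Some integrability is also needed, because with positive probability the kernel window contains a single observation.

For mixing random fields, kernel estimation and prediction were developed by Tran \cite{tran}, Carbon et al.\ \cite{ctw} and Biau and Cadre \cite{bc}. Conditional quantiles are treated by Hallin et al.\ \cite{hly}, Ould Abdi et al.\ \cite{abdi} and, for spatio-temporal data, Deb et al.\ \cite{deb}. Dabo-Niang and Thiam \cite[Corollary 1]{dt} state $L_1$ consistency at the site $\jbf=\nbf$, which is a corner of the observed rectangle, with no moment condition. Their argument passes from almost sure convergence to convergence of moments, and by the remark above it needs a further hypothesis. The natural candidate is $\E|Y|<\infty$.

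We show that this candidate is right on the line, and in the bulk of the sample in any dimension, but wrong at a corner when $N\geq2$. There it fails however fast the field mixes. We characterize the sites and regions for which a finite mean suffices. For mixing coefficients of order $t^{-\beta}$, we then show that the critical moment at a corner is $1+(N-1)/\beta$, and we find the exact exponent of divergence below it. To our knowledge, the dependence of the moment condition on the position of the site has not been noticed before.

The reason for it is geometric. Translate the sampling cube so that its corner runs over a hyperplane $i_1+\dots+i_N=\mathrm{const}$. No site of the hyperplane lies in the sample of another, yet about $n^{N-1}$ of these samples overlap, where $n$ is the side of the cube. A few outliers in the overlap can therefore spoil $n^{N-1}$ predictions. The closest earlier results are in ergodic theory. The same geometry underlies the example of Brunel and Krengel (see \cite{krengel}) against the multiparameter ratio ergodic theorem, and Hochman \cite{hochman} showed that the ratio maximal inequality is equivalent to the Besicovitch covering property. Those results involve no mixing rates or moment thresholds, which are our main concern.

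Section 2 introduces the estimator and the relevant independence number. The hypotheses and results are in Section 3. Section 4 describes the examples, and Section 5 contains the proofs.

\section{The estimator and the position of the site}
Let $(X_\ibf,Y_\ibf)_{\ibf\in\mathbb{Z}^N}$ be a strictly stationary field with marginal $(X,Y)$. Put $\In=\prod_{l=1}^N\{1,\dots,n_l\}$, $\nh=n_1\cdots n_N$ and $n=\max_l n_l$. Limits are taken along a sequence with $\min_l n_l\to\infty$. From the observations on a region $\On\subset\In$ we form, as in \cite{dt},
\[
F_\nbf(y|x)=\frac{\sum_{\ibf\in\On}K\big(\frac{x-X_\ibf}{h}\big)\int_{-\infty}^{(y-Y_\ibf)/h}w(z)\,dz}{\sum_{\ibf\in\On}K\big(\frac{x-X_\ibf}{h}\big)},
\]
where $h=h(\nbf)\leq1$. The estimator $\mu_{p,\nbf}(x)$ is the smallest root of $F_\nbf(\cdot|x)=p$, or $0$ if the denominator vanishes. We fix a compact set $S\subset\mathbb{R}^d$ with nonempty interior. The error at a site $\jbf=\jbf(\nbf)\in\In$, which need not belong to $\On$, is
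\[
R_\nbf(\jbf)=\E\big[\,|\mu_{p,\nbf}(X_\jbf)-\mu_p(X_\jbf)|\,\one_{\{X_\jbf\in S\}}\big].
\]

Let $W=\On-\jbf$. We say that $\ibf$ \emph{sees} $\ibf'$ if $\ibf'\neq\ibf$ and $\ibf'\in\ibf+W$. A set of sites is \emph{blind} if none of its elements sees another. The independence number mentioned above is
\[
M_\nbf=\max\{|A|:\ A\subset\In,\ A\text{ is blind}\}.
\]

\section{Main results}
Write $\mathcal{B}(E)$ for the $\sigma$-field generated by the field on $E$, and $\alpha$ for the strong mixing coefficient. We use the first mixing condition of \cite{dt}: for all disjoint finite sets $E,E'$,
\begin{equation}\label{mix}
\alpha(\mathcal{B}(E),\mathcal{B}(E'))\leq\min(|E|,|E'|)\,\chi(\dist(E,E')),
\end{equation}
where $\chi$ is nonincreasing. The symbols $\dist$ and $\diam$ refer to the Euclidean norm, and $\|\cdot\|$ is the supremum norm. The hypotheses are the following.
\begin{description}
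\item[(H1)] $K$ and $w$ are probability densities supported in $[-1,1]^d$ and $[-1,1]$. Moreover $K$ is Lipschitz and $K(0)>0$.
\item[(H2)] For $x$ in a neighbourhood of $S$, $g$ is positive and continuous and $F(y|x)$ is jointly continuous. For $x\in S$, the root $\mu_p(x)$ is unique.
\item[(H3)] There are constants $C$ and $D$ such that, for $\|\ibf\|>D$, the pair $(X_0,X_\ibf)$ has a density bounded by $C+g(x)g(x')$.
\item[(H4)] Condition \eqref{mix} holds with $\chi(t)\leq Ct^{-\beta}$, where $\beta>3N$.
\item[(H5)] $h\to0$, and $\nh h^d\geq\nh^{3N/\beta}$ for large $\nbf$.
\item[(H6)] For some $c_0>0$, $\On$ contains a rectangle with sides at least $c_0n_1,\dots,c_0n_N$.
\end{description}

\noindent\textbf{Comments on the hypotheses.}
Apart from $K(0)>0$, (H1)--(H5) follow from (A1)--(A9) of \cite{dt} and the accompanying mixing condition, after $h$ is multiplied by a constant to normalize the supports. Indeed (A9) is used there with $\beta>N(d+5)$. It gives $\nh h^{\theta_1}\to\infty$ for an exponent $\theta_1\geq d\beta/(\beta-N(d+5))$, so that $\nh h^d\geq\nh^{(d+5)N/\beta}$ eventually.

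Our examples will be \emph{regular} in the following sense. The covariate $X$ is standard Gaussian and independent of $Y\geq0$. The density of $Y$ is smooth, has bounded integrable derivatives, and is positive at the quantile of order $p$. The joint densities of the observations at two distinct sites have a common bound. A regular field satisfies (H2) and (H3), as well as (A1)--(A4) and (A8) of \cite{dt}.

\medskip
The first result needs neither mixing nor densities.

\begin{theo}\label{tail}
Under (H1), for every stationary field and every $t\geq0$,
\[
\Pb\big(|\mu_{p,\nbf}(X_\jbf)|>t+1\big)\leq C\,M_\nbf\,\Pb(|Y|>t),
\]
where $C$ depends only on $N$, $d$, $p$ and $K$.
\end{theo}

The same number decides whether a finite mean is enough.

\begin{theo}\label{dich}
Fix $\beta>3N$, sites $\jbf(\nbf)$, and kernels, bandwidths and regions satisfying (H1), (H5) and (H6).
\begin{description}
\item[i)] If $M_\nbf$ is bounded, then $R_\nbf(\jbf)\to0$ for every stationary field satisfying (H2), (H4) and $\E|Y|<\infty$.
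\item[ii)] If $M_\nbf$ is unbounded, then for every positive nonincreasing $\chi$ there is a regular stationary field satisfying \eqref{mix}, with $\E Y<\infty$ and $\limsup R_\nbf(\jbf)=\infty$.
\end{description}
\end{theo}

\begin{prop}\label{geom}
\begin{description}
\item[i)] Let $\On=\In$ or $\In\setminus\{\jbf\}$, and put $q_l=n_l/\min(j_l,n_l+1-j_l)$. Up to factors depending only on $N$, $M_\nbf$ equals $q_1\cdots q_N/\max_lq_l$.
\item[ii)] Let $W=\mathbb{Z}^N\cap t\Gamma$ with $t\to\infty$, where $\Gamma$ is a convex body containing $0$, and let $\In$ be a cube with side of order $t$. Then $M_\nbf$ is bounded if and only if $\Gamma\cup(-\Gamma)$ is a neighbourhood of $0$.
\end{description}
\end{prop}

In a rectangle, a finite mean is thus enough exactly when the site keeps a positive relative distance from all faces of codimension two. It is not enough for a site on the boundary of a disc.

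We now determine how much more is needed at a corner. For $r>1$, set
\[
\zeta=\frac{N-1-\beta(r-1)}{r}.
\]

\begin{theo}\label{upper}
Let $N\geq2$ and $\On=\In$ or $\In\setminus\{\jbf\}$. Assume (H1)--(H5) and $\E|Y|^r<\infty$ for some $r>1$. Then
\[
\max_{\jbf\in\In}R_\nbf(\jbf)\leq C\,n^{\zeta}(\log n)^3+o(1).
\]
In particular, the error tends to $0$ uniformly over the sites if $r>1+(N-1)/\beta$.
\end{theo}

For the converse we take cubes $\nbf=(n,\dots,n)$ and bandwidths such that
\begin{equation}\label{band}
n^Nh^d\to\infty\qquad\text{and}\qquad h^d\leq n^{-2/3}\log n\ \text{ for large }n.
\end{equation}
When $N\geq2$, this covers every bandwidth allowed in \cite{dt}. Indeed (A7) there reads $\nh h^{d+2}/\log\nh\to0$, and $Nd/(d+2)\geq2/3$.

\begin{theo}\label{lower}
Let $N\geq2$, $\nbf=(n,\dots,n)$ and $\On=\In$ or $\In\setminus\{\nbf\}$.
\begin{description}
\item[i)] Let $\beta>3N$ and $1<r<1+(N-1)/\beta$. There is a regular stationary field satisfying (H4) and $\E Y^r<\infty$ such that, for all kernels satisfying (H1) and all bandwidths satisfying \eqref{band},
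\[
\limsup_{n\to\infty}\frac{\log R_\nbf(\nbf)}{\log n}\geq\zeta>0.
\]
If (H5) also holds, the upper limit equals $\zeta$.
\item[ii)] Let $0\leq\tau<N-1$. There is a regular stationary field satisfying \eqref{mix} with $\chi(t)=Ce^{-t}$ and $\E[Y\log^\tau(2+Y)]<\infty$, such that $\limsup R_\nbf(\nbf)=\infty$ for the same kernels and bandwidths.
\end{description}
\end{theo}

Under (H5), the error at the centre of these very samples tends to $0$, by Theorem \ref{dich}. Also, $Y\geq0$ implies $\mu_{p,\nbf}\geq-1$. Hence the expectation without absolute values, which is the one displayed in \cite[Corollary 1]{dt}, is unbounded too.

We do not settle the endpoint $r=1+(N-1)/\beta$, the converse of part ii), or the exact critical moment on faces of codimension between $2$ and $N-1$.

\subsection{Prediction}
In a prediction problem the response at the target site is missing. The lower bounds then apply to much more than quantiles.

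\begin{cor}\label{pred}
Let $\On=\In\setminus\{\nbf\}$. The lower bounds of Theorem \ref{lower} remain true if $\mu_{p,\nbf}(X_\nbf)$ is replaced by any predictor that lies in the convex hull of $\{Y_\ibf:\ \ibf\in\On,\ \|X_\ibf-X_\nbf\|\leq h\}$ whenever some such $\ibf$ has $K((X_\nbf-X_\ibf)/h)>0$.
\end{cor}

This includes local means, medians and trimmed means, so a more robust local statistic does not help. The difficulty can be removed by leaving this class. For instance, under (H1), (H2) and (H4)--(H6), Lemma \ref{cons} below shows that $\mu_{p,\nbf}$ truncated at $\pm\log\nh$ is $L_1$ consistent without any moment.

\section{A family of examples}\label{ex}
We modify an independent field on rare patches. Inside a patch, half of the covariate space is emptied, and then some blind sets and their outliers receive covariates in the empty half. That half is chosen at random, as in Paninski's lower bound for testing uniformity \cite{paninski}, so that it is hard to detect from a few sites. This is what allows the whole range \eqref{band}.

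\medskip\noindent\textbf{Coding.}
Given a binary string $\omega\in\{0,1\}^{\mathbb{N}}$, deal its digits in turn to $d$ coordinates to obtain a point $U(\omega)\in[0,1]^d$. Apply the standard normal quantile function $\Phi^{-1}$ to each coordinate to obtain $X(\omega)$. A string of independent fair digits gives a standard Gaussian vector. A prefix whose length $a$ is a multiple of $d$ confines $U(\omega)$ to a dyadic cube of volume $2^{-a}$.

\medskip\noindent\textbf{Parameters.}
Let $s=\lceil2/p\rceil$. Each level $k\geq1$ has the following data.
\begin{itemize}
\item An index $\nbf_k$, coordinatewise increasing in $k$, with its site $\jbf_k$, its set $W_k$ and its bandwidth $h_k$. We put $\Lambda_k=\mathcal{I}_{\nbf_k}+\mathcal{I}_{\nbf_k}-\mathcal{I}_{\nbf_k}$, which contains $\ibf$ and $\ibf+W_k$ for all $\ibf\in\mathcal{I}_{\nbf_k}$.
\item Pairwise disjoint sets $A_{k,u},B_{k,u}$, $1\leq u\leq v_k$. Each $A_{k,u}\subset\mathcal{I}_{\nbf_k}$ is blind for $W_k$ and has $\lambda_k$ sites. Each $B_{k,u}$ has $s$ sites, all seen by every site of $A_{k,u}$.
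\item Multiples $a_k,b_k$ of $d$, with $0=b_0<a_1\leq b_1<a_2\leq\cdots$ and $H_k:=2^{a_k-b_{k-1}-1}\geq2v_k$.
\item Numbers $t_k\geq4$ and $\pi_k>0$. We put $\rho_k=\pi_k/|\Lambda_k|$.
\end{itemize}
The level $k$ \emph{address} of a string consists of its digits $b_{k-1}+1,\dots,a_k-1$. There are $H_k$ addresses.

\medskip\noindent\textbf{Patches.}
Independently for each $(k,\zbf)$, $\zbf\in\mathbb{Z}^N$, a patch covering $\zbf+\Lambda_k$ is present with probability $\rho_k$. It carries a uniformly random function $\sigma$ from the addresses to $\{0,1\}$. A string or word is \emph{legal} for the patch if its digit $a_k$ is the value of $\sigma$ at its address. The patch also carries words $\theta_1,\dots,\theta_{v_k}$ of length $b_k$ which, given $\sigma$, are independent and uniform among the illegal words.

\medskip\noindent\textbf{The field.}
Start with independent fair strings $\omega_\ibf$ and with $T_\ibf=0$. For $k=1,2,\dots$ in turn, update each site $\ibf$ that is covered by exactly one patch $(k,\zbf)$ of level $k$:
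\begin{itemize}
\item If $\ibf-\zbf\in A_{k,u}\cup B_{k,u}$, call $\ibf$ \emph{special} and replace the first $b_k$ digits of $\omega_\ibf$ by $\theta_u$. If $\ibf-\zbf\in B_{k,u}$, also set $T_\ibf=t_k$.
\item Otherwise, reset the digit $a_k$ so that $\omega_\ibf$ is legal.
\end{itemize}
Finally put $X_\ibf=X(\omega_\ibf)$ and $Y_\ibf=T_\ibf+\varepsilon_\ibf$. The $\varepsilon_\ibf$ are independent of each other and of the rest, and have a fixed smooth density that is positive exactly on $(0,1)$.

\begin{prop}\label{model}
Suppose that
\begin{equation}\label{small}
\sum_k\pi_k4^{b_k}\leq2^{-N-1}(1-p).
\end{equation}
Then the field is well defined, stationary and regular, and the following hold.
\begin{description}
\item[a)] $\E\Psi(T_0)\leq s\sum_k\rho_kv_k\Psi(t_k)$ for every function $\Psi\geq0$ with $\Psi(0)=0$.
\item[b)] Condition \eqref{mix} holds with $\chi(t)=\sum_{k:\,\diam\Lambda_k\geq t}\gamma_k$, where
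\[
\gamma_k=\pi_k^2+\pi_kH_k^{-1/2}+\rho_kv_k(\lambda_k+s)\leq3\pi_k.
\]
\item[c)] Assume (H1), $2^{a_k}h_k^d\to0$ and $2^{b_k}h_k^d\to\infty$. Then for some $c>0$ and all large $k$,
\[
R_{\nbf_k}(\jbf_k)\geq c\,\rho_kv_k\lambda_kt_k.
\]
\end{description}
\end{prop}

\section{Appendix}
The positive constants $c$ and $C$ may change from line to line, and do not depend on $\nbf$ or $\jbf$. We write
\[
m=\nh h^d,\qquad J=\log^2\nh.
\]
Let $Z_\ibf$ be the estimator computed from the region $\ibf+W$ and evaluated at $X_\ibf$. By stationarity, $(X_0,Z_0)$ has the law of $(X_\jbf,\mu_{p,\nbf}(X_\jbf))$.

Choose $\delta\in(0,1]$ with $K\geq K(0)/2$ on $[-\delta,\delta]^d$, and partition $\mathbb{R}^d$ into cubes of side $\delta h$, called \emph{cells}. The \emph{colour} $\Delta(\ibf)$ of a site is the cell containing $X_\ibf$. Let $\mathcal{N}_\Delta(E)$ be the number of sites of colour $\Delta$ in $E$, and put
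\[
\nu_\ibf=1+|\{\ibf':\ \ibf\text{ sees }\ibf',\ \Delta(\ibf')=\Delta(\ibf)\}|.
\]
Let $G$ be a random set of sites defined from the field by a translation invariant rule. We say that $G$ has \emph{load} $\lambda\geq1$ if every nonempty monochromatic set $A\subset G\cap\In$ satisfies $|A|\leq\lambda\max_{\ibf\in A}\nu_\ibf$.

\begin{lem}\label{load}
Assume (H1). If $G$ has load $\lambda$, then for $t\geq0$,
\[
\Pb(0\in G,\ |Z_0|>t+1)\leq C\lambda\,\Pb(|Y|>t).
\]
If moreover $\E|Y|^r<\infty$ with $r>1$, then
\begin{equation}\label{holder}
\E\big[(1+|Z_0|)\one_{\{0\in G\}}\big]\leq C\big(\lambda\,\Pb(0\in G)^{r-1}\big)^{1/r}.
\end{equation}
\end{lem}

\pf{Lemma \ref{load}}
Let $\Delta^+$ be the closed $h$-neighbourhood of the cell $\Delta$. Each point of $\mathbb{R}^d$ lies in at most $C$ of these sets. Let $O_\Delta$ count the sites $\ibf'\in\In+\In-\In$ with $X_{\ibf'}\in\Delta^+$ and $|Y_{\ibf'}|>t$. Then $\E\sum_\Delta O_\Delta\leq C\nh\,\Pb(|Y|>t)$.

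Suppose that $\ibf\in\In$ has colour $\Delta$ and $|Z_\ibf|>t+1$. The total kernel weight in the definition of $Z_\ibf$ is positive, and is at least $(\nu_\ibf-1)K(0)/2$. Responses of modulus greater than $t$ carry a fraction at least $\min(p,1-p)$ of it. Hence $O_\Delta\geq1$ and $O_\Delta\geq c(\nu_\ibf-1)$, so $\nu_\ibf\leq CO_\Delta$. By the definition of the load, $G\cap\In$ contains at most $C\lambda O_\Delta$ such sites. Sum over $\Delta$, take expectations and divide by $\nh$ to get the first claim.

Integration in $t$ gives $\E[(1+|Z_0|)^r\one_{\{0\in G\}}]\leq C\lambda$, and H\"older's inequality gives \eqref{holder}.\done

\pf{Theorem \ref{tail}}
Let $A\subset\In$ be monochromatic and $\nu=\max_{\ibf\in A}\nu_\ibf$. Join two sites of $A$ when one sees the other. This graph has at most $(\nu-1)|A|$ edges, so its average degree is at most $2(\nu-1)$. By Tur\'an's theorem, $A$ has a blind subset with at least $|A|/(2\nu-1)$ sites. (Independence numbers play a similar role for observation graphs in \cite{alon}.) Thus $G=\mathbb{Z}^N$ has load $2M_\nbf$, and Lemma \ref{load} applies.\done

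The next two lemmas use the blocking method of \cite{tran,ctw}. The \emph{$L$-blocks} of a finite set $E$ are its intersections with the cubes of a regular tiling of $\mathbb{Z}^N$ with side $L$.

\begin{lem}\label{bern}
Assume (H4). For each $L$-block $B$ of $E$, let $\xi_B\in[0,1]$ be $\mathcal{B}(B)$-measurable, with $\sum_B\E\xi_B\leq\kappa$. Then for $x>0$,
\[
\Pb\Big(\Big|\sum_B(\xi_B-\E\xi_B)\Big|\geq x\Big)\leq C\exp\Big(-\frac{cx^2}{\kappa+x}\Big)+\frac{C|E|L^{-\beta}}{x}.
\]
Assume also (H5) and $|E|\leq C\nh$. Then for fixed $\eta>0$ and any family of at most $Ch^{-d}$ functions $\varphi:\mathbb{R}^{d+1}\to[0,1]$ with $\E\varphi(X,Y)\leq Ch^d$,
\begin{equation}\label{conc}
\Pb\Big(\max_\varphi\Big|\sum_{\ibf\in E}\big(\varphi(X_\ibf,Y_\ibf)-\E\varphi(X,Y)\big)\Big|\geq\eta m\Big)=O(\nh^{-1/2}).
\end{equation}
\end{lem}

\pf{Lemma \ref{bern}}
We use Rio's coupling lemma \cite[Chapter 5]{rio}. Given a $\sigma$-field $\mathcal{A}$ and a variable $\xi\in[0,1]$, it provides a variable $\xi^*$ with the law of $\xi$, independent of $\mathcal{A}$, such that $\E|\xi-\xi^*|\leq4\alpha(\mathcal{A},\sigma(\xi))$. This variable is measurable with respect to $\mathcal{A}$, $\xi$ and an independent uniform variable.

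Split the blocks into $2^N$ parity classes, within which they are at distance at least $L$. In each class, successive couplings give independent $\xi_B^*$ with $\E|\xi_B-\xi_B^*|\leq4|B|\chi(L)$. Bernstein's inequality for the $\xi_B^*$ and Markov's inequality for the differences give the first bound.

For \eqref{conc}, take $L=\lfloor(m/J)^{1/N}\rfloor$, $\xi_B=L^{-N}\sum_{\ibf\in B}\varphi(X_\ibf,Y_\ibf)$ and $x=\eta mL^{-N}\geq\eta J$. We may take $\kappa=Cx$. By (H5), each $\varphi$ contributes at most $Ce^{-cJ}+C\nh^{-2}J^{\beta/N}$, and there are at most $C\nh$ functions.\done

\begin{lem}\label{cons}
Under (H1), (H2) and (H4)--(H6), for each $\epsilon>0$,
\[
\Pb\Big(\sup_{x\in S}|\mu_{p,\nbf}(x)-\mu_p(x)|>2\epsilon\Big)=O(\nh^{-1/2}),
\]
uniformly over the regions allowed by (H6).
\end{lem}

\pf{Lemma \ref{cons}}
By (H2) and compactness, $\mu_p$ is continuous on $S$, and $F(\mu_p(x')+\epsilon|x'')\geq p+c$ when $x'\in S$, $\|x''-x'\|\leq h$ and $h$ is small. Take an $\eta h$-net of $S$ with $O(h^{-d})$ points $x'\in S$, where $0<\eta<1$. Put
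\[
\Sigma(x,x')=\sum_{\ibf\in\On}K\Big(\frac{x-X_\ibf}{h}\Big)\big(\one_{\{Y_\ibf\leq\mu_p(x')+\epsilon\}}-p\big).
\]
Then $\E\Sigma(x',x')\geq cm$. By \eqref{conc}, outside an event of probability $O(\nh^{-1/2})$, every net point satisfies $\Sigma(x',x')\geq cm/2$ and has at most $Cm$ observed covariates within distance $2h$. Here $c$ and $C$ do not depend on $\eta$. As $K$ is Lipschitz, $\Sigma(x,x')\geq cm/2-C\eta m>0$ for $\|x-x'\|\leq\eta h$, if $\eta$ is small. This gives $\mu_{p,\nbf}(x)\leq\mu_p(x')+\epsilon+h$, which is at most $\mu_p(x)+2\epsilon$ for small $h$. The lower bound is symmetric.\done

\pf{Theorem \ref{dich} i)}
Theorem \ref{tail} shows that the variables $\mu_{p,\nbf}(X_\jbf)$ are uniformly integrable. Since $\mu_p$ is bounded on $S$, Lemma \ref{cons} completes the proof.\done

\pf{Proposition \ref{geom}}
i) Put $\delta_l=\min(j_l,n_l+1-j_l)$. After reflecting some coordinates,
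\begin{equation}\label{reflect}
W\cup\{0\}=\prod_l\{1-\delta_l,\dots,n_l-\delta_l\}\supset\prod_l\{0,\dots,\lceil n_l/2\rceil-1\}.
\end{equation}
Suppose that $q_N$ is the largest of the $q_l$. Cut $\In$ into at most $Cq_1\cdots q_{N-1}$ boxes with sides at most $\delta_1,\dots,\delta_{N-1},\lceil n_N/2\rceil$. Of two sites in the same box, one sees the other. This gives the upper bound.

For the lower bound, take the sites $(\delta_1z_1,\dots,\delta_Nz_N)$ with integers $0\leq z_l<q_l/N$ for $l<N$ and $\sum_lz_l=0$. They fit in a translate of $\In$. They form a blind set, because each nonzero difference has, for some $l$, its $l$th coordinate at most $-\delta_l$.

ii) If $\Gamma\cup(-\Gamma)$ is a neighbourhood of $0$, blind sets are $ct$-separated and $M_\nbf$ is bounded. Otherwise its open complement contains arbitrarily short vectors $x$. For large $t$, a lattice point nearest to $tx$ lies outside $t\Gamma\cup(-t\Gamma)$. By convexity, so do its nonzero integer multiples. Its multiples therefore form a blind set, and $\liminf M_\nbf\geq c/\|x\|$.\done

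For Theorem \ref{upper} we may assume \eqref{reflect}, since reflections preserve the hypotheses.

\begin{lem}\label{chain}
Assume \eqref{reflect}, and let $1\leq\ell\leq L$ be integers. Let $A\subset\In$ be a nonempty monochromatic set contained in a cube of side $L$, with at most $b$ sites in any cube of side $\ell$. Then
\[
|A|\leq C(L/\ell)^{N-1}\big(b+\max_{\ibf\in A}\nu_\ibf\big).
\]
\end{lem}

\pf{Lemma \ref{chain}}
At the cost of a factor $2^N$, assume that $A$ lies in a box with sides $\lceil n_l/2\rceil$. A site of $A$ then sees every coordinatewise larger site of $A$. Tile $\mathbb{Z}^N$ by cubes of side $\ell$ and group them into diagonal chains $\{Q+z(\ell,\dots,\ell):z\in\mathbb{Z}\}$. At most $C(L/\ell)^{N-1}$ chains meet $A$. In each, the first cube that meets $A$ contains at most $b$ of its sites. Any one of these sees all the sites of $A$ in the later cubes.\done

Call a cell \emph{relevant} if it meets $S$. For small $h$ there are at most $Ch^{-d}$ relevant cells, and $g_\Delta=\Pb(X\in\Delta)$ lies between $ch^d$ and $Ch^d$ for each of them. Define
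\[
\ell(\ibf)=\min\big(\{n\}\cup\{\|\ibf'-\ibf\|:\ \|\ibf'-\ibf\|>D,\ \Delta(\ibf')=\Delta(\ibf)\}\big),
\]
where we take $D\geq0$. The next estimate produces the exponent $\zeta$.

\begin{lem}\label{void}
Under \eqref{reflect} and (H1)--(H5), there is $\epsilon_0>0$ such that, for large $\nbf$ and $1\leq\ell\leq n$,
\[
\Pb\big(X_0\in S,\ \nu_0\leq\epsilon_0m,\ \ell(0)<2\ell\big)\leq CJ\ell^Nn^{-\beta}.
\]
\end{lem}

\pf{Lemma \ref{void}}
Suppose that $n_1=n$, and let $q=\lceil2\beta\rceil$. By \eqref{reflect}, the set $W\cap\{i_1\geq n/4\}$ contains slabs $E_1,\dots,E_q$ at mutual distances at least $cn$, each with at least $c\nh$ sites. Let $V$ be the event that some relevant cell $\Delta$ has $\mathcal{N}_\Delta(E_u)\leq\epsilon_0m$ for all $u$. It contains the event of the lemma. We first show that
\begin{equation}\label{PV}
\Pb(V)\leq CJh^{-d}n^{-\beta}.
\end{equation}

From each slab draw $\kappa=\lceil Jh^{-d}\rceil$ sites uniformly with replacement, independently of everything else. Let $V_u$ be the event that some relevant colour $\Delta$ occurs at most $\kappa g_\Delta/2$ times among the draws from $E_u$. Choose $\epsilon_0$ so small that $\epsilon_0m/|E_u|\leq g_\Delta/(4q)$ for all $u$ and all relevant $\Delta$. Given a realization of the field in $V$, Markov's inequality shows that all the $V_u$ occur with probability at least $1/2$. Thus $\Pb(V)\leq2\Pb(\bigcap_uV_u)$.

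By \eqref{conc}, outside an event of probability $O(\nh^{-1/2})$, all relevant cells satisfy $\mathcal{N}_\Delta(E_u)\geq\frac34g_\Delta|E_u|$. The binomial Chernoff bound then gives
\[
\Pb(V_u)\leq C\nh^{-1/2}+Ch^{-d}e^{-cJ}\leq Cn^{-1/2}.
\]
Given the draws, $V_u$ depends on at most $\kappa$ sites. Apply \eqref{mix} $q-1$ times and average over the draws, which are independent between slabs. We obtain
\[
\Pb\Big(\bigcap_uV_u\Big)\leq\prod_u\Pb(V_u)+q\kappa\chi(cn)\leq C\kappa n^{-\beta},
\]
which proves \eqref{PV}.

If $\ell>n/16$, the lemma follows from \eqref{PV} and $h^{-d}\leq n^N$. If $\ell\leq n/16$, the event $\{X_0\in S,\ \ell(0)<2\ell\}$ has probability at most $C\ell^Nh^d$, by (H3). It depends on at most $C\ell^N$ sites, at distance at least $n/8$ from the slabs. By \eqref{mix}, its intersection with $V$ has probability at most $C\ell^Nh^d\,\Pb(V)+C\ell^Nn^{-\beta}$, and we conclude by \eqref{PV}.\done

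\pf{Theorem \ref{upper}}
We divide the sites with $X_\ibf\in S$ into $O(\log n)$ classes, and bound the contribution of each class to $\E[|Z_0-\mu_p(X_0)|\one_{\{X_0\in S\}}]$. Let $Q_\ibf=\ibf+\In-\In$, which contains $\In$ when $\ibf\in\In$. By \eqref{conc}, there is $C_0$ such that
\begin{equation}\label{over}
\Pb\big(\mathcal{N}_\Delta(Q_0)>C_0m\text{ for some relevant }\Delta\big)\leq C\nh^{-1/2}.
\end{equation}

\emph{Sites with $\nu_\ibf\leq\epsilon_0m$.} For each power of two $\ell\leq n$, let $G_\ell$ consist of those with $\ell\leq\ell(\ibf)<2\ell$. A monochromatic subset of $G_\ell$ has at most $(2D+1)^N$ sites in any cube of side $\ell$. By Lemma \ref{chain} with $L=n$, the class $G_\ell$ has load $\lambda=C(n/\ell)^{N-1}$. Lemma \ref{void} gives
\[
\lambda\,\Pb(0\in G_\ell)^{r-1}\leq CJ^{r-1}(n/\ell)^{N-1}(\ell^Nn^{-\beta})^{r-1}\leq CJ^{r-1}\max\big(n^{r\zeta},\,n^{(N-\beta)(r-1)}\big).
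\]
The last step holds because a power of $\ell$ is largest at $\ell=1$ or $\ell=n$. By \eqref{holder}, these classes together contribute at most $Cn^\zeta(\log n)^3+o(1)$.

\emph{Sites with $\nu_\ibf>\epsilon_0m$ and $\mathcal{N}_{\Delta(\ibf)}(Q_\ibf)\leq C_0m$.} This class has bounded load. Lemma \ref{load} gives uniform integrability on it, and Lemma \ref{cons} shows that its contribution is $o(1)$, uniformly in $\jbf$.

\emph{The remaining sites.} Put $\ell_0=\lfloor m^{1/N}\rfloor$ and
\[
\Theta_L(\ibf)=\sum_B\min\big(1,\ \mathcal{N}_{\Delta(\ibf)}(B)/m\big),
\]
where $B$ runs over the $L$-blocks of $Q_\ibf$ in the tiling that contains $\ibf+\{0,\dots,L-1\}^N$. Let $L(\ibf)$ be the first $L\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$ with $\Theta_L(\ibf)\leq J$. For $L\geq n$ we have $\Theta_L(\ibf)\leq2^N\leq J$, so $L(\ibf)\leq2n$. Let $G'_L$ consist of the remaining sites with $L(\ibf)=L$.

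Take a nonempty set $A\subset G'_L\cap\In$ of colour $\Delta$, and let $\nu=\max_{\ibf\in A}\nu_\ibf>\epsilon_0m$. Use the $L$-blocks attached to one site of $A$. Lemma \ref{chain}, with $\ell=\ell_0$ and $b=m$, gives for each block
\[
|A\cap B|\leq\min\big(\mathcal{N}_\Delta(B),\ C(L/\ell_0)^{N-1}\nu\big)\leq C(L/\ell_0)^{N-1}\nu\,\min\big(1,\ \mathcal{N}_\Delta(B)/m\big).
\]
Summing over $B$ shows that $G'_L$ has load $\lambda=CJ(L/\ell_0)^{N-1}$.

If $0\in G'_L$ and $L>\ell_0$, then $\Theta_{L/2}(0)>J$. Apply Lemma \ref{bern} to each relevant colour, with $\xi_B=\min(1,\mathcal{N}_\Delta(B)/m)$, $\kappa=C$ and $x=J/2$. Since $\ell_0^\beta\geq c\nh^3$ by (H5),
\[
\Pb(0\in G'_L)\leq Ch^{-d}\big(e^{-cJ}+\nh L^{-\beta}\big)\leq C\nh^2L^{-\beta}\leq C\nh^{-1/2}(L/\ell_0)^{-\beta}.
\]
The last bound also holds for $L=\ell_0$, by \eqref{over}. Therefore
\[
\lambda\,\Pb(0\in G'_L)^{r-1}\leq CJ\nh^{-(r-1)/2}(L/\ell_0)^{r\zeta}\leq CJ\nh^{-(r-1)/2}\max(1,n^{r\zeta}).
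\]
By \eqref{holder}, these classes together contribute $o(1+n^\zeta)$.\done

\pf{Proposition \ref{model}}
\emph{Regularity and a).} The expected number of patches covering a site is $\sum_k\pi_k<\infty$. So each site is updated finitely often, and the field is well defined and stationary. Each word $\theta_u$ is unconditionally uniform, and the value of $\sigma$ at any address is a fair digit. Given the positions of the patches, each update thus turns a fair string into a fair string. As $T_0$ depends only on these positions, $X_0$ is standard Gaussian and independent of $Y_0$. The density of $Y_0$ is a mixture of translates of that of $\varepsilon_0$. By \eqref{small}, $\Pb(T_0=0)>p$, so $\mu_p\in(0,1)$ and the density is positive there.

Given the patches and all that they carry, distinct sites are independent. If $k$ is the highest level covering either of two given sites, their digits beyond $b_k$ are untouched. Their two strings then have conditional density at most $4^{b_k}$ with respect to two fair strings. The unconditional density is therefore at most $1+2\sum_k\pi_k4^{b_k}$. The Gaussian density and the density of $\varepsilon_0$ are bounded, so the field is regular. Finally, the probability that $T_0$ is set at level $k$ is at most $s\rho_kv_k$, which gives a).

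\emph{Part b).} Take events in $\mathcal{B}(E)$ and $\mathcal{B}(E')$, and let $P$ and $P'$ be their conditional probabilities given the patches. The covariance of the two events is $\operatorname{Cov}(P,P')$. Let $P^0$ be the value of $P$ after deleting all patches that meet both $E$ and $E'$. These patches have $\diam\Lambda_k\geq\dist(E,E')$. As $P^0$ and $P'$ are independent,
\[
|\operatorname{Cov}(P,P')|\leq\E|P-P^0|.
\]
We make the deletions one at a time, in a fixed order of the indices $(k,\zbf)$. Almost surely only finitely many have any effect, so it suffices to add up the expected changes.

Consider the step for $(k,\zbf)$. Nothing changes unless this patch is present, which has probability $\rho_k$. Suppose that it covers $\kappa$ sites of $E$, of which $\kappa^*$ lie in the sets $\zbf+(A_{k,u}\cup B_{k,u})$. If $\kappa^*\geq1$, we bound the change by $\kappa^*$. We bound it by $1$ if another patch of level $k$ covers one of the $\kappa$ sites, which has probability at most $\kappa\pi_k$.

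In the remaining case, condition on the other patches. Lower levels do not touch the level $k$ addresses or the digit $a_k$. The values of $P$ before and after the deletion therefore have the form
\[
\psi(\sigma)=\E\big[\varphi\big((x_i,\sigma(x_i))_{i\leq\kappa}\big)\,\big|\,\sigma\big]\qquad\text{and}\qquad\psi_0=\E\,\varphi\big((x_i,y_i)_{i\leq\kappa}\big).
\]
Here the $x_i$ are independent uniform addresses, the $y_i$ are independent fair digits, and $\varphi$ takes values in $[0,1]$ and does not depend on $\sigma$. At distinct addresses the values of $\sigma$ are independent and fair, so $|\E\psi(\sigma)-\psi_0|\leq\kappa^2/(2H_k)$. Changing one value of $\sigma$ changes $\psi$ by at most $\kappa/H_k$. The Efron--Stein inequality gives $\operatorname{Var}\psi(\sigma)\leq\kappa^2/(4H_k)$. Hence
\[
\E|\psi(\sigma)-\psi_0|\leq\min\Big(1,\ \frac{\kappa^2}{2H_k}+\frac{\kappa}{2\sqrt{H_k}}\Big)\leq\frac{\kappa}{\sqrt{H_k}}.
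\]

The expected change at this step is thus at most $\rho_k(\kappa^*+\kappa\pi_k+\kappa H_k^{-1/2})$. Summed over all $\zbf$, the numbers $\kappa$ give $|E||\Lambda_k|$ and the numbers $\kappa^*$ give $|E|v_k(\lambda_k+s)$. Level $k$ therefore contributes at most $|E|\gamma_k$. Exchanging $E$ and $E'$ gives \eqref{mix}. The bound $\gamma_k\leq3\pi_k$ follows from $v_k(\lambda_k+s)\leq|\Lambda_k|$.

\emph{Part c).} We bound the error of $Z_0$, with $W=W_k$. For $\ibf\in A_{k,u}$, let $\Omega_\ibf$ be the event that the patch $(k,-\ibf)$ is present and meets no other patch of level $k$ or higher. These $v_k\lambda_k$ events are disjoint, since all these patches cover $0$. For $k'\geq k$, at most $2^N|\Lambda_{k'}|$ translates of $\Lambda_{k'}$ meet a given translate of $\Lambda_k$. So \eqref{small} gives $\Pb(\Omega_\ibf)\geq\rho_k/2$.

Given $\Omega_\ibf$, the string $\omega_0$ is fair and starts with $\theta_u$. We impose three conditions:
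\begin{itemize}
\item $X_0\in S$;
\item $U(\omega_0)$ is at distance more than $h_k$ from the boundary of its dyadic cube of volume $2^{-a_k}$;
\item no word $\theta_{u'}$ with $u'\neq u$ has the same first $a_k$ digits as $\omega_0$.
\end{itemize}
The first has probability $\Pb(X\in S)>0$. The second has probability tending to $1$, because $2^{a_k}h_k^d\to0$. Given $\sigma$ and $\omega_0$, the third fails with probability at most $v_k2^{1-a_k}\leq1/2$. For large $k$, all three hold with conditional probability at least $c$.

Suppose that they hold. As $\Phi$ is $1$-Lipschitz, a site whose covariate is within $h_k$ of $X_0$ shares the first $a_k$ digits of $\omega_0$. This prefix is illegal. The patch covers $W_k$, so such a site of $W_k$ must be special, with the same index $u$. Since $A_{k,u}$ is blind, it is either $0$ or one of the $s$ sites of $B_{k,u}-\ibf$.

Those $s$ sites do belong to $W_k$, and their responses are at least $t_k$. They share $b_k$ digits with $\omega_0$, and $S$ is compact, so their covariates are within $C2^{-b_k/d}=o(h_k)$ of $X_0$. Each has weight at least $K(0)/2$. The site $0$, if it is observed, thus carries a fraction at most $1/(1+s/2)<p$ of the total weight. It follows that $Z_0\geq t_k-1$, and $Z_0-\mu_p\geq t_k/2$. Summing over the events $\Omega_\ibf$ proves c).\done

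\pf{Theorem \ref{dich} ii)}
Cut $\In$ into a bounded number of boxes with sides at most $c_0n_l/2$. One of them contains a blind set $A$ with at least $cM_\nbf$ sites. By (H6), the sets $\ibf+W$, $\ibf\in A$, contain a common rectangle with sides at least $c_0n_l/2$. Choose a set $B$ of $s$ sites in this rectangle, and remove them from $A$ if they belong to it.

We apply Proposition \ref{model} to these sets, with $v_k=1$ and $a_k=b_{k-1}+2d$. Choose $\nbf_k$ so far along the sequence that $\lambda_k\geq k^3$ and $2^{a_k}h_k^d\leq1/k$. Then choose $b_k\geq a_k$ with $2^{b_k}h_k^d\geq k$. Finally, take $\pi_k$ so small that \eqref{small} holds, that $3\pi_k\leq2^{-k}\chi(\diam\Lambda_k)$, and that $t_k:=1/(k^2\rho_k)\geq4$. Part a) gives $\E Y<\infty$, part b) gives \eqref{mix} with the prescribed $\chi$, and part c) gives $R_{\nbf_k}(\jbf_k)\geq ck$.\done

\pf{Theorem \ref{lower} and Corollary \ref{pred}}
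Here $W\cup\{0\}=\{1-n,\dots,0\}^N$. At level $k$, let the side $n$ of the cube be large, at least twice the previous side, and such that $2^{b_{k-1}}+k\leq\log n$. Let $a_k$ be the largest multiple of $d$ with $2^{a_k}\leq n^{2/3}/\log^2n$. Let $b_k$ be the smallest multiple of $d$ with $2^{b_k}\geq n^N$. Then $H_k\leq n^{2/3}$ and $H_k=n^{2/3-o(1)}$. The conditions of Proposition \ref{model} c) hold for every bandwidth satisfying \eqref{band}.

Put $v_k=H_k/2$ and, for $1\leq u\leq v_k$,
\[
A_{k,u}=\Big\{\big(n-z_1,\dots,n-z_{N-1},\ \lceil n/2\rceil+u+z_1+\dots+z_{N-1}\big):\ z_l\in\mathbb{Z},\ 0\leq z_l<\frac{n}{4N}\Big\}.
\]
These are disjoint subsets of $(n/2,n]^N$, and $\lambda_k$ is of order $n^{N-1}$. Each is blind, because the sum of the coordinates is constant on it. For the $B_{k,u}$ take any disjoint sets of $s$ sites in $[1,n/2]^N$.

i) Set $\pi_k=n^{-\beta}H_k^{1/2}$. Since $\pi_k4^{b_k}\leq Cn^{2N+1/3-\beta}$, condition \eqref{small} holds if the first side is large enough. Moreover
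\[
\gamma_k\leq n^{-2\beta}H_k+n^{-\beta}+Cn^{-\beta-1}H_k^{3/2}\leq Cn^{-\beta}.
\]
The sides grow at least geometrically, so Proposition \ref{model} b) gives (H4). We also have $\rho_kv_k=n^{1-N-\beta-o(1)}$. With $t_k=(k^2\rho_kv_k)^{-1/r}$, part a) gives $\E Y^r<\infty$. Part c) gives
\[
R_{\nbf_k}(\nbf_k)\geq c\,k^{-2/r}n^{N-1}(\rho_kv_k)^{1-1/r}=n^{\zeta-o(1)}.
\]
Under (H5), the reverse inequality for the upper limit is Theorem \ref{upper}.

ii) Set instead $\pi_k=\exp(-\diam\Lambda_k)$ and $t_k=(k^2\rho_kv_kn^\tau)^{-1}$. Then \eqref{small} holds for a large first side, and part b) gives $\chi(t)\leq Ce^{-t}$. As $\log t_k\leq Cn$, part a) gives the stated moment. Part c) gives $R_{\nbf_k}(\nbf_k)\geq cn^{N-1-\tau}/k^2\to\infty$.

For Corollary \ref{pred}, return to the events used in the proof of Proposition \ref{model} c). When the target site is unobserved, exactly $s$ observed covariates lie within $h_k$ of its own. They have positive weights, and their responses are all at least $t_k$. Any predictor of the stated kind is then at least $t_k$, and the same bounds follow.\done

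\begin{thebibliography}{99}
\bibitem{alon} N. Alon, N. Cesa-Bianchi, C. Gentile and Y. Mansour. From bandits to experts: a tale of domination and independence. \emph{Advances in Neural Information Processing Systems} 26, 2013.
\bibitem{bc} G. Biau and B. Cadre. Nonparametric spatial prediction. \emph{Stat. Inference Stoch. Process.} 7, 2004.
\bibitem{ctw} M. Carbon, L. T. Tran and B. Wu. Kernel density estimation for random fields. \emph{Statist. Probab. Lett.} 36, 1997.
\bibitem{dt} S. Dabo-Niang and B. Thiam. Robust quantile estimation and prediction for spatial processes. arXiv:1001.4425, 2010.
\bibitem{deb} S. Deb, C. Neves and S. Roy. Nonparametric quantile regression for spatio-temporal processes. arXiv:2405.13783, 2024.
\bibitem{dw} L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8, 1980.
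\bibitem{hly} M. Hallin, Z. Lu and K. Yu. Local linear spatial quantile regression. \emph{Bernoulli} 15, 2009.
\bibitem{hochman} M. Hochman. A ratio ergodic theorem for multiparameter non-singular actions. \emph{J. Eur. Math. Soc.} 12, 2010.
\bibitem{krengel} U. Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.
\bibitem{abdi} S. A. Ould Abdi, S. Dabo-Niang, A. Diop and A. Ould Abdi. Consistency of a nonparametric conditional quantile estimator for random fields. \emph{Math. Methods Statist.} 19, 2010.
\bibitem{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.
\bibitem{tran} L. T. Tran. Kernel density estimation on random fields. \emph{J. Multivariate Anal.} 34, 1990.
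\end{thebibliography}

\end{document}
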